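# Tracking the Globally Optimal MVDR Steering Vector Estimate in Nearly Quadratic Amortized Time for a Ball and Its Fixed-Rank Deformations

Claude

*Autonomous unpublished manuscript*

*Abstract*—Huang, Zhou and Vorobyov estimate the steering vector of an $N$-element array by maximizing the output power under a sector constraint, a double-sided norm constraint and a similarity constraint. When the similarity set is a ball, they obtain the global optimum from a semidefinite program (SDP), which an adaptive array must solve again after each snapshot. We show that, for a fixed sector matrix and every fixed $\alpha>0$, a global solution of accuracy $\delta$ can instead be maintained under rank-one changes of the covariance matrix. After a nearly cubic setup, the amortized cost per change is $N^{2+\alpha}$ times a polylogarithmic factor. For a fixed ellipsoid matrix that differs by rank $r$ from a combination of the identity and the sector matrix, this cost is multiplied by $r+1$, whether or not the SDP relaxation is tight. The algorithm is randomized, assumes feasible problems with bounded data, and is analyzed in exact real arithmetic. Under the online matrix–vector conjecture, no word-RAM algorithm achieves an exponent below two.

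## I. Introduction

An adaptive beamformer revises its weights as data arrive. For the classical minimum variance distortionless response (MVDR) beamformer, a revision takes $O(N^2)$ operations by the Sherman–Morrison formula. Robust designs add an optimization problem to each revision. This paper asks whether that problem can be solved globally at about the cost of the classical update.

The following notation is used. The transpose and conjugate transpose are $(\cdot)^T$ and $(\cdot)^H$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. The orthogonal projector onto a subspace $U$ is $P_U$. The letter $c$ stands for absolute constants that may change between occurrences.

Given a sample covariance matrix $\hat R\succ0$ and a steering vector $a\in\mathbb C^N$, the MVDR weights are proportional to $\hat R^{-1}a$ and the output power is $1/(a^H\hat R^{-1}a)$. Building on [2], Huang, Zhou and Vorobyov [1] estimate $a$ from

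$$
\begin{aligned}
\underset{a}{\text{minimize}}\quad & a^H\hat R^{-1}a\\
\text{subject to}\quad & a^HCa\le\Delta,\\
& N(1-\eta_1)\le\|a\|^2\le N(1+\eta_2),\\
& \|Q^H(a-a_0)\|^2\le\epsilon .
\end{aligned}\tag{1}
$$

We allow any Hermitian $C$, which covers both sector constraints of [1]. Their main result, Theorem III.2, solves (1) for $Q=I$ by an SDP and a rank-one decomposition. The worst-case cost they quote for SDPs of this kind is $O(N^{4.5})$. For other $Q$ they give sufficient conditions for global optimality.

Ai, Liang and Yuan [3] later gave an exact test of SDP tightness for four complex homogeneous constraints. When the test fails, polynomial solvability to any accuracy still follows from Bienstock's theorem [4], with an unspecified exponent. For $Q=I$, a generic SDP solver is unnecessary. The dual has a fixed number of variables, so a cutting-plane method needs only logarithmically many eigenvalue computations; see [5] for a related eigenvalue approach. Each snapshot then costs about as much as a dense matrix product.

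Without the sector constraint, one can update an eigendecomposition of $\hat R$ at nearly quadratic cost [6]. With it, the relevant matrix is $\hat R^{-1}+z_1I+z_2C$. A single snapshot may move the multiplier $z_2$ far and so change this matrix by a term of high rank. To our knowledge, no nearly quadratic bound per snapshot has been published for (1), even when $Q=I$.

We prove such a bound. First, we approximate the inverse of a matrix pencil, piecewise in the multipliers, by a matrix with small range plus a combination of a few fixed matrices. This approximation serves all right-hand sides, including snapshots that have not yet arrived. Second, we use it to maintain a tree of subspaces, one leaf of which contains a nearly optimal vector. Third, we give a conditional lower bound for the exponent.

Several ideas are borrowed. The recursion is modeled on cuttings and polynomial partitions [7], [8], and the use of subspaces on reduced bases [9]. The determinant potential is that of the ellipsoid method, the random tie-breaking follows [10], and the amortization is partial rebuilding [11].

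Section II states the result. Section III constructs the approximate inverse, and Section IV gives the algorithm. Section V states the lower bound, whose proof is in the Appendix. Section VI concludes.

## II. The Tracking Problem

Let $C$ and $Q$ be fixed. At the times $\tau=1,\dots,T$, the covariance matrix changes by

$$
\hat R_\tau=\hat R_{\tau-1}+s_\tau x_\tau x_\tau^H,\qquad s_\tau\in\mathbb R. \tag{2}
$$

A sliding window uses two such updates per snapshot. The center $a_0$ and the thresholds $\Delta,\eta_1,\eta_2,\epsilon$ may also change at every time. We assume that a decomposition

$$
QQ^H=\mu I+\nu C+F,\qquad \mu,\nu\in\mathbb R,\quad \operatorname{rank}F=r, \tag{3}
$$

is given. One always exists with $r\le N$, and a ball has $r=0$. The ellipsoids in Examples 3 and 4 of [1] have $QQ^H=(P+0.1I)^{-1}$, where $P$ is the sample covariance of $L$ steering vectors. For them $r<L$, whatever $N$ is.

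A *$\delta$-solution* of (1) violates each constraint by at most $\delta$ and has objective value at most $\delta$ above the optimum. We count real arithmetic operations, comparisons, square roots and standard normal draws at unit cost.

**Theorem II.1** *Fix $\alpha\in(0,1)$, and let $T$, $\Lambda\ge2$ and $\delta\in(0,1)$ be given. Suppose that at every time $\hat R_\tau\succ0$, problem (1) is feasible, and*

$$\|\hat R_\tau^{-1}\|,\ \|C\|,\ \|F\|,\ \|a_0\|,\ |\mu|,\ |\nu|,\ |\Delta|,\ |\eta_1|,\ |\eta_2|,\ \epsilon\ \le\ \Lambda .$$

*There is a randomized algorithm that, with probability at least $1-\delta$, returns a $\delta$-solution of (1) at every time, before reading the next update. Its total number of operations is*

$$
O\Big(\big(N+(r+1)T\big)\,N^{2+\alpha}\,\log^{c_\alpha}(NT\Lambda/\delta)\Big), \tag{4}
$$

*where $c_\alpha$ and the implied constant depend only on $\alpha$. Only classical matrix multiplication is used.*

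For the proof we pass to real variables. Write $a=\sqrt{N(1+\Lambda)}\,(u'+\mathrm i u'')$ and $u=(u',u'')\in\mathbb R^{2N}$, so that feasible points have $\|u\|\le1$. Divide the objective and the constraints by a common factor $\chi=(N\Lambda)^{c}$. Problem (1) becomes

$$
v^\star=\min\{f_0(u):\ f_i(u)\le0,\ i=1,\dots,4\},\qquad f_i(u)=u^TA_iu-2b_i^Tu+o_i, \tag{5}
$$

with $\|A_i\|,\|b_i\|,|o_i|\le1$ and $o_0=0$.

Let $B_1=I$, and let $B_2,B_3$ be the real symmetric forms of $C/\Lambda$ and $F/\Lambda$. Then $\|B_k\|\le1$ and $\operatorname{rank}B_3=2r$. Each of $A_1,\dots,A_4$ is a combination of the $B_k$ with coefficients in $[-1,1]$. An update (2) changes $A_0$ by two real rank-one terms, which are computed in $O(N^2)$ operations.

## III. A Piecewise Approximation of the Inverse Pencil

### A. Preliminaries

We use two published results.

**Lemma III.1 ([12, Ch. 13])** *In a fixed number of real variables, solvability of $k$ polynomial inequalities of degree at most $d$ can be decided in $(kd)^{O(1)}$ arithmetic operations and comparisons.*

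**Lemma III.2 ([4, Theorem 1.3], with the feasibility test of [13])** *Consider a rational quadratic program with a fixed number of quadratic inequality constraints, one of them strictly convex, and let $0<\delta<1$. In time polynomial in the input length and $\log(1/\delta)$, one can either prove infeasibility or compute a point that violates the constraints by at most $\delta$ and whose value exceeds that of no feasible point by more than $\delta$.*

We also need a bound for pivoted Cholesky factorization.

**Lemma III.3** *Let $0\preceq S\preceq I$ have order $n$ and trace at most $k/4$, where $k,s$ are positive integers. In $O(sn^3)$ operations one can find a subspace $U$ with $\dim U\le k$ and $\|(I-P_U)S^s\|\le n2^{-s/2}$.*

*Proof:* We may assume $k<n$. Perform $k$ Cholesky steps on $S^s$, always pivoting on the largest diagonal entry and stopping if it is zero. Let $U$ be the span of the columns obtained.

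Fewer than $k/2$ eigenvalues of $S$ exceed $1/2$. The product of the pivots is a principal minor of order $k$, so by interlacing it is at most $2^{-sk/2}$. The pivots do not increase. Hence the positive semidefinite remainder has diagonal entries at most $2^{-s/2}$ and norm at most $n2^{-s/2}$. ∎

### B. The approximation

From now on, $\ell$ is an integer larger than a suitable absolute constant, and $\kappa=\ell^{10}$.

**Theorem III.4** *Let $m\in\{2,3\}$, and let $n,t\le2^\ell$ be positive integers. Let $H(z)=z_1I+H'(z_2,\dots,z_m)$, where $H'$ is affine with real symmetric $n\times n$ values. In $n^3(t\ell)^c$ operations, a randomized algorithm lists at most $t^m\ell^c$ pairs $(U_j,\mathcal K_j)$ of subspaces with*

$$U_j\subseteq\mathbb R^n,\quad\dim U_j=\lceil n/t\rceil,\qquad \mathcal K_j\subseteq\mathbb R^{n\times n},\quad \dim\mathcal K_j\le\kappa .$$

*With probability at least $1-2^{-\ell}$, the following holds for all $z^\star\in[-1,1]^m$. There are $z\in[-1,1]^m$ with $\|z-z^\star\|_\infty\le2^{-\ell}$, an index $j$ and $K\in\mathcal K_j$ such that $H(z)$ is invertible and*

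$$
\|(I-P_{U_j})(H(z)^{-1}-K)\|_F\le2^{-\ell}. \tag{6}
$$

*Proof:* Put

$$D=t\ell^7,\quad d=D\ell^3,\quad M=\binom{D+m}{m},\quad J_0=(10\ell D+1)^m,\quad \Omega=2^{13\ell},\quad s=26\ell .$$

Then $M\ge D^m/6$, and $M$, $J_0$ and $(2d+1)^m$ are at most $2^{4\ell}$.

*Step 1: Light and heavy indices.* Let $q=(q_1,\dots,q_J)$, with $J\le J_0$, be any real polynomials of degree at most $d$. Say that $j$ *dominates* at $z$ if $q_j(z)\ne0$ and $|q_i(z)|\le|q_j(z)|/\Omega$ for all $i\ne j$.

Since $H(z)$ divides $z_1^kI-(-H')^k$ for every $k$, division in $z_1$ gives

$$q(z)\otimes I=\Phi(z_2,\dots,z_m)+\Psi(z)H(z),$$

where $\Phi$ and $\Psi$ are $Jn\times n$ matrix polynomials of degree at most $d$. Let $\Pi$ project onto the span of the columns of all coefficients of $\Phi$, and let $S_1,\dots,S_J$ be its diagonal blocks. Then $0\preceq S_j\preceq I$ and $\sum_j\operatorname{tr}S_j\le n(d+1)^{m-1}$. The polynomial $Y=(I-\Pi)\Psi$, with blocks $Y_1,\dots,Y_J$, satisfies

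$$
Y(z)=(I-\Pi)\big(q(z)\otimes H(z)^{-1}\big) \tag{7}
$$

wherever $H(z)$ is invertible.

Let $\mathcal N\subseteq(\mathbb R^{n\times n})^J$ be the span of the coefficients of the polynomial $(q_iY_i)_{i\le J}$. Let $S'_j$ be the diagonal blocks of the projector onto $\mathcal N$, for the Frobenius inner product. Then $0\preceq S_j'\preceq I$ and $\sum_j\operatorname{tr}S'_j=\dim\mathcal N\le(2d+1)^m$.

Call $j$ *light* if $\operatorname{tr}S_j\le n/(4t)$ and $\operatorname{tr}S'_j\le\kappa/4$, and *heavy* otherwise. The number of heavy indices is at most

$$
4t(d+1)^{m-1}+4(2d+1)^m/\kappa\le124D^m/\ell\le M/1000. \tag{8}
$$

For light $j$, apply Lemma III.3 to $S_j$ to get $U_j$, and pad $U_j$ to dimension $\lceil n/t\rceil$. Apply it to $S'_j$ to get a space $U'_j$ of matrices of dimension at most $\kappa$. The second computation takes place in the span of the $j$th blocks of $\mathcal N$. That span contains the range of $S'_j$ and has dimension at most $(2d+1)^m$. Define

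$$\Sigma_j=I+S_j+\dots+S_j^{s-1},\qquad\mathcal K_j=\{\Sigma_jV:V\in U_j'\}.$$

*Step 2: A light dominating index gives (6).* Suppose that $X=H(z)^{-1}$ exists, that $\|X\|_F\le2^{7\ell}$, and that a light $j$ dominates at $z$. Put $\zeta=\sqrt J/\Omega$ and $V=Y_j(z)/q_j(z)$. By (7),

$$\|V-(I-S_j)X\|_F\le\zeta\|X\|_F,\qquad\|Y(z)/q_j(z)\|_F\le2\|X\|_F .$$

The element $(q_i(z)Y_i(z)/q_j(z)^2)_i$ of $\mathcal N$ has $j$th block $V$. Its other blocks have total norm at most $2\zeta\|X\|_F$. Now $\langle V,(I-S'_j)V\rangle$ is the squared distance to $\mathcal N$ from the tuple whose only nonzero block is $V$, in position $j$. Hence

$$\|(I-S_j')V\|_F\le2\zeta\|X\|_F,\qquad\|V-(S'_j)^sV\|_F\le2s\zeta\|X\|_F .$$

Take $K=\Sigma_jP_{U_j'}(S'_j)^sV$. We have $X=S_j^sX+\Sigma_j(I-S_j)X$, $\|\Sigma_j\|\le s$ and $2^{-s/2}=1/\Omega$. So the left side of (6) is at most

$$\Big(\frac{2^\ell}{\Omega}+s\Big(\zeta+2s\zeta+\frac{2^{4\ell+1}}{\Omega}\Big)\Big)\|X\|_F\le\frac{2^{5\ell}\,2^{7\ell}}{\Omega}=2^{-\ell}.$$

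*Step 3: Choice of the polynomials.* Let $\psi(z)\in\mathbb R^M$ list the monomials of degree at most $D$. Starting from $G=I$, perform $k_0=\ell^2D$ rounds. In each round, write $\phi(z)=G\psi(z)/\|G\psi(z)\|$ and do the following.

1. Choose unit vectors $p_1,\dots,p_J$ in $\phi([-1,1]^m)$ with $|p_i^Tp_j|\le2/3$ for $i\ne j$, such that $\max_j|p_j^T\phi(z)|>1/2$ on $[-1,1]^m$.
2. Draw independent integers $\gamma_j\ge0$ with $\Pr(\gamma_j\ge k)=2^{-k}$, truncated at $5\ell$. Put $q_j=\Omega^{\gamma_j}(p_j^TG\psi)^{\ell^3}$ and carry out Step 1.
3. Replace $G$ by $(I-\frac12P)G$, where $P$ projects onto the span of the $p_j$ with $j$ heavy.

The vectors in item 1 are found greedily. Lemma III.1 tests whether some $z$ has $|p_j^T\phi(z)|\le1/2$ for all vectors chosen so far. If so, bisection of the cube locates such a $z$ closely enough to meet the bound $2/3$. This takes $O(k_0)$ tests, because $\|\psi\|\ge1$ and the singular values of $G$ lie in $[2^{-k_0},1]$.

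The greedy choice stops with $J\le J_0$. Indeed, for $J_0+1$ vectors the matrix with entries $(p_i^Tp_j)^{10\ell}$ would be strictly diagonally dominant, hence nonsingular. Up to column scaling, its rows are values of polynomials of degree at most $10\ell D$, so its rank is at most $J_0$. The whole run therefore costs $n^3(t\ell)^c$ operations.

*Step 4: Two properties of a round.* Fix $z$ and condition on the earlier rounds.

Some index dominates at $z$ with probability at least $1/3$. To see this, first ignore the truncation. Given the other draws, a nonzero $|q_j(z)|$ is maximal exactly when $\gamma_j\ge y$ for some threshold $y$, and $j$ dominates exactly when $\gamma_j\ge y+1$. The second event has at least half the probability of the first. Some index is always maximal and at most one dominates, so summing over $j$ gives probability at least $1/2$. Truncation has an effect with probability at most $J2^{-5\ell}\le1/6$.

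Next, if $j$ dominates, then $|p_j^T\phi(z)|\ge\frac12\Omega^{-5\ell/\ell^3}\ge\frac14$. If $j$ is also heavy, item 3 multiplies $\|G\psi(z)\|$ by at most $(1-3/64)^{1/2}\le e^{-1/50}$. Item 3 never increases this norm.

*Step 5: Heavy indices rarely dominate.* Divide $[-1,1]^m$ into cubes of side $2^{-\ell}$ and fix one of them. Put $\xi=2^{-\ell}/(2D)$, and consider the $M$ points

$$z^{(\lambda)}=z^\circ+\xi\lambda,\qquad\lambda\in\mathbb Z_{\ge0}^m,\quad|\lambda|\le D .$$

Here $z^\circ$ is the lower corner of the cube, shifted in the first coordinate by an amount in $[0,2^{-\ell-1}]$. The matrices $H(z^{(\lambda)})$ have $nM$ eigenvalues in all, and each moves with the shift at unit speed. So some shift makes all of them at least $2^{-\ell}/(5nM)$ in modulus. For that shift, $\|H(z^{(\lambda)})^{-1}\|_F\le2^{7\ell}$ for every $\lambda$.

The matrix with columns $\psi(z^{(\lambda)})$ has determinant of modulus at least $\xi^{DM}$. Indeed, the Newton polynomials $\prod_k\prod_{0\le i<\lambda_k}(z_k-z_k^\circ-i\xi)$ arise from the monomials by a unitriangular change of basis. Their evaluation matrix is triangular, with diagonal entries $\lambda!\,\xi^{|\lambda|}$.

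Let $k_1$ count the pairs (round, point) at which a heavy index dominates. Initially $\|G\psi\|\le\sqrt M$. For the final $G$, Hadamard's inequality, (8) and Step 4 give

$$2^{-k_0M/1000}\,\xi^{DM}\le\prod_\lambda\|G\psi(z^{(\lambda)})\|\le M^{M/2}e^{-k_1/50}.$$

Since $\ln(1/\xi)$ and $\ln M$ are $O(\ell)$, we get $k_1\le(0.035+O(1/\ell))k_0M\le k_0M/12$.

By Step 4, the expected number of pairs with a light dominating index is at least $k_0M(1/3-1/12)=k_0M/4$. Select one round uniformly at random and list its light pairs $(U_j,\mathcal K_j)$. By Step 2, with probability at least $1/4$, (6) holds at some point of the cube.

Finally, merge the lists of $20\ell$ independent runs. This gives at most $20\ell J_0\le t^m\ell^c$ pairs. The probability that some cube is missed is at most $2^{3\ell+3}(3/4)^{20\ell}\le2^{-\ell}$. ∎

## IV. Solving Problem (1) After Every Update

Put $\delta_1=\delta/(4\chi)$, $\rho=7/\delta_1^2$ and $Z=100\rho$. For a subspace $E\subseteq\mathbb R^{2N}$, define

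$$h(u)=f_0(u)+\rho\sum_{i=1}^4\max\{f_i(u),0\}^2,\qquad v(E)=\min\{h(u):u\in E,\ \|u\|\le1\}.$$

The function $h$ is continuously differentiable. It is $132\rho$-Lipschitz on the unit ball, and $v(\mathbb R^{2N})\le v^\star$.

### A. A tree of subspaces

Fix an integer $t\ge2$, with $8t,2N\le2^\ell$. A node at level $i$ has *capacity* $w_i=2N/t^i$ and owns a subspace $E$ of dimension at most $w_i$. It stores an orthonormal basis of $E$ in its parent's coordinates, and the compressions of $A_0,B_2,B_3$ to $E$. The root owns $\mathbb R^{2N}$. A node is a leaf if $w_i<48t\kappa$. For the other levels, set

$$m_i=2\ \text{ if }w_i\ge8rt\kappa,\qquad m_i=3\ \text{ otherwise.}$$

To *build* an inner node, record $E_0=E$ and the present compressions $A_0^\circ,B_2^\circ,B_3^\circ$. Also initialize a subspace $\mathcal V\subseteq E_0$. If $m_i=3$, let $\mathcal V=\{0\}$. If $m_i=2$, let $\mathcal V$ be the range of $B_3^\circ$, and then reset $B_3^\circ=0$. Apply Theorem III.4, with $8t$ in place of $t$, to

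$$H^\circ(z)=A_0^\circ/Z+z_1I+\sum_{k=2}^{m_i}z_kB_k^\circ .$$

Create and recursively build one child for each listed pair. Until the next build, child $j$ owns

$$
E_j=U_j+\operatorname{span}\{Ky:K\in\mathcal K_j,\ y\in\mathcal V\}+(E\cap E_0^\perp). \tag{9}
$$

Write $P_0=P_{E_0}$. A node receives three kinds of *events*.

1. *Update:* $A_0$ changes by a multiple of $yy^T$. Add $P_0y$ to $\mathcal V$.
2. *Growth:* a unit vector $y\perp E$ is added to $E$. Add $P_0A_0y$, $P_0B_2y$ and $P_0B_3y$ to $\mathcal V$.
3. *Query:* the node receives the numbers $o_i$ and the projections of $b_0,\dots,b_4$ onto $E$. It draws six independent standard normal vectors in $E$, namely $g$ and the five columns of a matrix $\Gamma$. Add the images of these eleven vectors under $P_0$ to $\mathcal V$.

After each event, the node restores (9) by sending growth events to its children, supplying the new rows of their compressed matrices. It forwards an update to all children before these growth events, and a query after them. One event thus causes at most $11\kappa+1\le12\kappa$ events in each child. A leaf only keeps its data current and answers queries as described in Section IV-C.

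Once an inner node has processed $\lfloor w_i/(24t\kappa)\rfloor$ events since its last build, it is built again, with its subtree, just before its next event. This leaves its own space $E$ unchanged. The capacities are respected, because

$$\dim E_j\le\frac{w_i}{4t}+\frac{w_i}{4t}+12\kappa\,\frac{w_i}{24t\kappa}=w_{i+1}.$$

The three terms bound the contributions of $U_j$, of the initial $\mathcal V$, and of the events.

The following invariant holds after a build, and each kind of event preserves it:

$$
P_0Bu-B^\circ P_0u\in\mathcal V\qquad\text{for all }u\in E,\ B\in\{A_0,B_2,B_3\}. \tag{10}
$$

Here $B$ is the current matrix and $B^\circ$ the recorded one.

### B. Some child retains the optimum

**Theorem IV.1** *Let $0<\beta\le1/(2000N\rho)$ and $2^{-\ell}\le\beta^{31}$. Consider a query at an inner node whose last build satisfies the conclusion of Theorem III.4. With probability at least $1-c\beta$ over $g$ and $\Gamma$, some child has $v(E_j)\le v(E)+\beta$.*

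*Proof:* All matrices and vectors in this proof are compressed to $E$. By Markov's inequality, $\|g\|,\|\Gamma\|\le1/\beta$ except with probability $12N\beta^2\le\beta$. Assume these bounds.

Let $u^\star$ minimize $h(u)-2\beta^3g^Tu$ over the unit ball of $E$. Then $h(u^\star)\le v(E)+4\beta^2$. For $y\in\mathbb R^5$, put

$$A(y)=A_0+\sum_{i=1}^4y_iA_i+y_5I,\qquad b(y)=b_0+\sum_{i=1}^4y_ib_i .$$

First-order optimality gives

$$
A(y^\star)u^\star=b(y^\star)+\beta^3g, \tag{11}
$$

where $y_i^\star=2\rho\max\{f_i(u^\star),0\}\le8\rho$ for $i\le4$. The multiplier $y_5^\star\ge0$ of the ball vanishes unless $\|u^\star\|=1$. Taking the inner product of (11) with $u^\star$ shows that $y_5^\star\le67\rho$.

*Few eigenvalues are small.* Put $\sigma=\beta^{24}$. Fix a $\sigma$-net of $[0,67\rho]^5$, in the maximum norm, with at most $(\beta\sigma)^{-5}$ points. For each net point $y$ at which $A(y)$ has at least six eigenvalues of modulus at most $6\sigma$, fix the projector $P_y$ onto six corresponding orthonormal eigenvectors.

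Suppose that $A(y^\star)$ has six eigenvalues of modulus at most $\sigma$. Then the nearest net point is of this kind, and (11) gives $\|P_y(b(y)+\beta^3g)\|\le15\sigma$. The probability that this happens at some net point is at most

$$(\beta\sigma)^{-5}(30\sigma/\beta^3)^6=30^6\beta .$$

We may therefore assume that the eigenvectors of $A(y^\star)$ with eigenvalues in $[-\sigma,\sigma]$ span a space $E'$ of dimension at most five.

*The columns of $\Gamma$ compensate for them.* The space $E'$ is independent of $\Gamma$. In an orthonormal basis of $E'$, the map $\Gamma^T$ is a standard normal matrix with five rows and at most five columns. The distance from each column to the span of the others is at least the modulus of a standard normal variable. The least singular value is at least the least of these distances divided by $\sqrt5$. So it is at least $\beta$, except with probability $c\beta$.

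Split a unit vector as $p=p'+p''$, with $p'\in E'$ and $p''\perp E'$. If $\|p''\|\ge\beta^2/4$, then $\|A(y^\star)p\|\ge\sigma\beta^2/4$. Otherwise $\|\Gamma^Tp\|\ge3\beta/4-\beta/4$. Hence $[A(y^\star),\Gamma]$ has full row rank and least singular value at least $\beta^{27}$.

*Passing to a child.* Write $A(y^\star)=A_0+Z\sum_{k=1}^3z_k^\star B_k$ with $z^\star\in[-1,1]^3$. Apply Theorem III.4 to the first $m_i$ coordinates of $z^\star$, obtaining $z$, $j$ and $K$. The matrix

$$\tilde A=A(y^\star)+Z\sum_{k\le m_i}(z_k-z_k^\star)B_k$$

is within $3Z2^{-\ell}\le\beta^{30}$ of $A(y^\star)$. So the equation $\tilde Ap+\Gamma\theta=(A(y^\star)-\tilde A)u^\star$ has a solution $(p,\theta)$ with $\|p\|\le2\beta^3$.

Put $u=u^\star+p$. By (11), $\tilde Au$ lies in the span of the eleven query vectors. By (10), the vector $e=H^\circ(z)P_0u$ therefore lies in $\mathcal V$. Also $\|e\|\le8$.

Now (6) shows that $P_0u=H^\circ(z)^{-1}e$ is within $8\cdot2^{-\ell}$ of $U_j+Ke$. By (9), $u^\star$ is within $3\beta^3$ of $E_j$. Its projection onto $E_j$ lies in the unit ball, so

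$$v(E_j)\le v(E)+4\beta^2+396\rho\beta^3\le v(E)+\beta .\qquad∎$$

### C. Proof of Theorem II.1

Take $t=1+\lceil(2N)^{\alpha/c_0}\rceil$, where $c_0$ is a large absolute constant. The depth of the tree is then bounded in terms of $\alpha$. Choose $\beta=(NT\Lambda/\delta)^{-c_1}$ and $\ell=\lceil c_2\log(NT\Lambda/\delta)\rceil$, with first $c_1$ and then $c_2$ large in terms of $\alpha$. At each time, send two updates and one query to the root.

On a query, a leaf rounds its compressed data to $O(\ell)$ bits, so that each $f_i$ changes by at most $\delta_1$ on $\|u\|^2\le2$. It then applies Lemma III.2, with tolerance $\delta_1$, to the rounded problem

$$
\min\{f_0(u):\ f_i(u)\le2\delta_1\ (i=1,\dots,4),\ \|u\|^2\le1\}. \tag{12}
$$

Among the points returned by the leaves, the algorithm takes one with least $f_0$ and expresses it in the root's coordinates.

*Cost.* Let $\tilde O$ hide factors $t^c\ell^{c_\alpha}$ and constants depending on $\alpha$, where $c$ is absolute. Put $\pi_i=t^{m_0+\dots+m_{i-1}}$. Since the depth is bounded and builds create no events, each time step causes $\tilde O(\pi_i)$ events at level $i$.

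An event at an inner node takes $(t\ell)^c$ matrix–vector products and orthogonalizations, so it costs $\tilde O(w_i^2)$. An event at a leaf costs $\tilde O(1)$ by Lemma III.2. Since $m_i\le3$, building a node at level $i$ with its subtree costs

$$\sum_{k\ge i}\tilde O\big((\pi_k/\pi_i)\,w_k^3\big)=\tilde O(w_i^3).$$

The setup thus costs $\tilde O(N^3)$. A rebuild started by a node follows at least $w_i/(48t\kappa)$ events at that node. Charging it to those events adds $\tilde O(w_i^2)$ to each.

The amortized cost of a time step is therefore $\sum_i\tilde O(\pi_iw_i^2)$. The product $\pi_iw_i^2$ equals $4N^2$ at the root. It is unchanged across a level with $m_i=2$, and it is multiplied by $t$ across a level with $m_i=3$. Levels of the second kind begin at a capacity below $8rt\kappa$, and all capacities are at least one. Hence

$$\pi_iw_i^2\le4N^2(1+8rt\kappa).$$

The total cost is $\tilde O(N^3+(r+1)TN^2)$, whatever the random draws are. For $c_0$ large enough, this is (4).

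*Correctness.* The number of builds is at most the bound (4), and each fails with conditional probability at most $2^{-\ell}$. By the choice of $\ell$, all of them succeed with probability at least $1-\delta/2$.

At each time, apply Theorem IV.1 along one path from the root. A node draws $g$ and $\Gamma$ only after its space for that time is fixed, so the theorem applies at each step. By the choice of $\beta$, the total probability of a failure on these paths is at most $\delta/2$. Otherwise, at every time some leaf has $v(E)\le v^\star+\delta_1$.

Since $|f_0|\le3$ on the unit ball and $\rho=7/\delta_1^2$, a minimizer of $h$ in that leaf satisfies $f_0\le v^\star+\delta_1$ and $f_i\le\delta_1$ for $i=1,\dots,4$. It is feasible for the rounded problem (12), so this leaf returns a point with $f_0\le v^\star+4\delta_1$. Every point returned by any leaf has $f_i\le4\delta_1$ for $i=1,\dots,4$. Since $4\chi\delta_1=\delta$, the selected point gives a $\delta$-solution of (1). ∎

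Algorithm 1 collects the steps.

---
**Algorithm 1** Tracking the Solution of Problem (1)

**Input:** $\hat R_0$, $C$, the decomposition (3), $T$, $\Lambda$, $\delta$; at each time, $s_\tau$, $x_\tau$, $a_0$ and the thresholds.
**Output:** a $\delta$-solution at every time, with probability at least $1-\delta$.

1. Form (5) and build the tree.
2. At each time, update $\hat R_\tau^{-1}$ and send the two rank-one changes of $A_0$ to the root.
3. Send a query to the root, and solve (12) at every leaf.
4. Output the vector $a$ given by the best leaf point, and return to step 2.
---

## V. A Conditional Lower Bound

The online matrix–vector conjecture [14] concerns a Boolean $k\times k$ matrix and $k$ Boolean vectors revealed one at a time. It asserts that, for every $\alpha>0$, no bounded-error word-RAM algorithm returns the products online in total time $O(k^{3-\alpha})$. Allowing polynomial preprocessing of the matrix gives an equivalent conjecture [14].

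**Theorem V.1** *Assume this conjecture and fix $\alpha\in(0,1)$. No bounded-error word-RAM algorithm with polynomial preprocessing returns $(N/2)^{-12}$-solutions of (1) after each of $N$ updates (2) in amortized time $O(N^{2-\alpha})$. This holds even for $Q=I$ and polynomially bounded data.*

*Proof:* See the Appendix. ∎

## VI. Conclusion

For a ball, or an ellipsoid with fixed rank $r$ in (3), a global $\delta$-solution of the design in [1] can be maintained at amortized cost $N^{2+\alpha}$ per update, up to polylogarithmic factors. No tightness of the SDP relaxation is needed.

This is a complexity result, and we report no simulations. The constants and the power of the logarithm are large, and rounding errors are not analyzed. The lower bound concerns the word RAM, whereas the upper bound counts exact real operations. When $r$ is proportional to $N$, our cost per update is no lower than that of a fresh build. A nearly quadratic bound for that case is not proved here.

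## Appendix
## Proof of Theorem V.1

Let $W$ be a Boolean $k\times k$ matrix, with $k$ large, and let $N=2k$. Take

$$\hat R_0=2kI+\begin{bmatrix}0&W\\W^T&0\end{bmatrix},$$

whose eigenvalues lie in $[k,3k]$. Let $C=0$, $\Delta=\eta_1=\eta_2=0$, $Q=I$ and $\epsilon=4N$, and let $a_0$ be the all-ones vector. The feasible set is then the sphere $\|a\|^2=N$.

For a nonzero Boolean vector $y$, put $x=(0,y)/\|y\|$ and add $k^4xx^T$ to $\hat R_0$. This is an update by an integer vector with a rational weight. The largest eigenvalue becomes $\lambda=k^4+O(k)$, and the others remain at most $3k$. The principal unit eigenvector $p=(p_1,p_2)$ can be chosen with $\|p-x\|=O(k^{-3})$. Its first block satisfies $(\lambda-2k)p_1=Wp_2$, so

$$k^4\|y\|\,p_1=Wy+O(k^{-1}).$$

The two smallest eigenvalues of the inverse covariance differ by at least $1/(4k)$. Hence, for any $k^{-12}$-solution $a$, the vector $a/\sqrt N$ is within $O(k^{-6})$ of a unimodular multiple of $p$. Rounding the moduli of the first $k$ entries of $k^4\|y\|a/\sqrt N$ gives $Wy$.

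A second update restores $\hat R_0$. Thus $2k$ updates answer $k$ online products in total time $O(k^{3-\alpha})$, contrary to the conjecture. ∎
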